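# Fast Deterministic Direct Methods for the Linear Complementarity Problem with an M-Matrix

Claude

*Autonomous unpublished manuscript*

Discretized obstacle problems, like optimal stopping problems for Markov chains, lead to the linear complementarity problem: find $u\in R^n$ such that
$$Au\ge b,\qquad u\ge 0,\qquad u^T(Au-b)=0. \tag{1}$$
For a Stieltjes matrix $A$, Zhou [1] proved that the set $P=\{i:u_i>0\}$ can be reached by enlarging an index set, with at most $|P|+1$ Gauss eliminations. Chandrasekaran [2] had given this method for all matrices with nonpositive off-diagonal entries. It takes $O(n^4)$ operations as stated, and $O(n^3)$ if the factorization is updated. Delayed updates [3] lower this to $O(n^{2.53})$; see [4] for the closely related computation of Gittins indices. On planar meshes, updating a nested dissection factorization [5] gives $O(n^2\log n)$.

We know of no better published bounds that are independent of the numerical data. The fast methods of [6, 7] compute approximate solutions, and strongly polynomial linear programming [8] has a far larger exponent.

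Let $\omega\in(2,3)$ be such that $n\times n$ matrices can be multiplied, and hence inverted [9], in $O(n^\omega)$ operations. One may take $\omega=2.372$ [10]. We show that for every nonsingular M-matrix, symmetric or not, (1) can be solved exactly and deterministically in $O(n^{\omega+\eta})$ operations, for any fixed $\eta>0$. Thus the whole problem has the exponent of a single elimination. If the graph of $A$ is also planar and of bounded degree, we obtain the subquadratic bound $O(n^{1.881})$. Operations are exact arithmetic operations and comparisons.

Several tools are borrowed. Fixing variables from an approximate solution goes back to Tardos [11]. Expander measurements, median estimates and iterative refinement come from sparse recovery [12]. Sketches are used to locate large components in [13], and Lemma 8 below combines the constructions of [14, 15].

Let $N=\{1,\dots,n\}$. We write $v_X$ and $A_{XY}$ for subvectors and submatrices, $X^c$ for a complement, and $v^+,v^-\ge0$ for positive and negative parts. Vectors are extended by zero where necessary. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm and the induced matrix norm. With
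$$F(x)=Ax^+-x^-,$$
Problem (1) becomes $F(x)=b$, $u=x^+$. It has a unique solution for every $b$ when $A$ is a nonsingular M-matrix, that is, when $a_{ij}\le0$ for $i\ne j$ and $A^{-1}\ge0$.

Call $A$ *dominant* if its off-diagonal entries are nonpositive and its column sums $c_j$ are positive. A dominant matrix is a nonsingular M-matrix, and its principal submatrices are dominant. Multiplying the rows of (1) by the components of $A^{-T}\mathbf 1>0$ makes any nonsingular M-matrix dominant without changing $u$. We therefore assume that $A$ is dominant.

For a partition $N=S\cup Z\cup R$, put
$$\Pi v=v_R-A_{RS}A_{SS}^{-1}v_S,\qquad \bar A=\Pi A_{NR},\qquad \bar b=\Pi b .$$
We say that the *reduced problem* $(\bar A,\bar b)$, with map $\bar F$, arises by *eliminating* $S$ and *deleting* $Z$. If $Z=\emptyset$ we write $\Pi_S$. Successive reductions compose. The following facts are standard.

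**Lemma 1.** *Let $A$ be dominant and $F(x)=b$.*

(i) *For all $y,z$,*
$$\sum_jc_j|y_j^+-z_j^+|+\|y^--z^-\|\le\|F(y)-F(z)\|.$$
*If $y,z$ are supported in $X$, then $v=F(y)-F(z)$ satisfies $\|v_{X^c}\|\le\|v_X\|$.*

(ii) *$\Pi\ge0$, $\|\Pi\|\le1$, and $\bar A$ is dominant. If $y_S\ge0$ and $y_Z\le0$, then $\Pi F(y)=\bar F(y_R)$.*

(iii) *For every $S$ we have $u_S\ge A_{SS}^{-1}b_S$, and $(\Pi_Sb)_i>0$ implies $i\in P$.*

(iv) *$\|x^--b^-\|\le\|b^+\|$. In particular, $\|b^-_P\|\le\|b^+\|$.*

*Proof.* For the first part of (i), take the inner product of $F(y)-F(z)$ with the sign vector of $y-z$. For the second, apply the first part to $A_{XX}$, whose $j$-th column sum exceeds $\sum_{i\notin X}|a_{ij}|$.

The matrix $-A_{RS}A_{SS}^{-1}$ is nonnegative. Its column sums are at most 1, since $\mathbf 1^TA_{SS}\ge-\mathbf 1^TA_{RS}$. Also, $\Pi$ annihilates the columns of $A$ indexed by $S$ and those of $I$ indexed by $Z$. This gives (ii).

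Next, $b_S\le(Au)_S\le A_{SS}u_S$. Moreover $\Pi_Sb=\bar Au_R-\Pi_Sx^-$ is nonpositive wherever $u_i=0$. This gives (iii). Finally, (iv) is (i) applied to $x$ and $-b^-$. ∎

For a set $X$, let $x^X$ be the vector supported in $X$ that solves the *restricted problem* $F(x^X)_X=b_X$. Put
$$P(X)=\{i:x_i^X>0\},\qquad r^X=b-F(x^X),\qquad M(X)=\|(r^X)^+\|.$$
By (iii), $P(X)\subset P$. After $P(X)$ is eliminated, the right-hand side has positive part $(r^X)^+$. If $y$ is supported in $X$ and has residual $r=b-F(y)$, then (i) gives
$$\|(r^X-r)_{X^c}\|\le\|r_X\|,\qquad \|r^X\|\le\|r\|. \tag{2}$$
For $X\subset X'$, apply (2) on $X'$ to $y=x^X-(r^X)^-_{X'}$. This yields
$$M(X')\le M(X),\qquad \|r^{X'}\|\le M(X)+\|r^X_{N\setminus X'}\|. \tag{3}$$
Finally, let
$$d_k=\min\{\|b-F(y)\|:\ |\operatorname{supp}y|\le k\}.$$

The idea of the method is to predict many indices from a few linear combinations of the equations, and only then to eliminate. The predictions may contain errors. They serve only to select small restricted problems, which are solved exactly.

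Fix a small $\alpha>0$. Let $\lambda=\lceil\log_2n\rceil$, and let $B$ be the least power of two with $B\ge n^\alpha$.

**Algorithm FDM.** If $n$ is below a constant depending on $\alpha$, use the method of [2]. Otherwise let $k$ be the largest power of $B$ not exceeding $n/B$, and repeat the following *sweep*. Here $(A,b)$ denotes the current reduced problem, and restricted problems are solved recursively.

(a) By Lemma 7, find $y$ with $O(k\lambda)$ nonzero components and $\|b-F(y)\|\le nd_k$. Eliminate $P(\operatorname{supp}y)$.

(b) Do the following $\lambda$ times. Find the set $U$ of Lemma 4 for $y=-b^-$ and $\rho=\|b^+\|$. Eliminate $P(U)$, and then eliminate all $i$ with $b_i>0$.

(c) Delete all $i$ with $b_i<-\|b^+\|$.

Stop as soon as $b\le0$. With $S$ the set of all eliminated indices, output $u_S=A_{SS}^{-1}b_S$ and $u_{S^c}=0$, computed from the original data.

The first theorem concerns this algorithm. The second uses a different way of predicting indices, described in its proof.

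**Theorem 1.** *For every $\eta>0$ there is an $\alpha>0$ with the following property. For every nonsingular M-matrix $A$ and every $b$, Algorithm FDM returns the solution of* (1) *after $O(n^\eta)$ sweeps and $O(n^{\omega+\eta})$ operations in all.*

**Theorem 2.** *Let $\omega\ge7/3$. Suppose $A$ is a nonsingular M-matrix whose undirected graph is planar and of bounded degree. Then* (1) *can be solved exactly and deterministically in $n^{3/2+1/(5-\omega)}\log^{O(1)}n$ operations. In particular, $O(n^{1.881})$ operations suffice.*

Lemmas 2–7 prepare the proof of Theorem 1. They apply to any reduced problem, with $n$ still denoting the original order. We put $\varepsilon=\lambda^{-4}$ and take $n$ sufficiently large. Implied constants may depend on $\alpha$.

A computation *costs $K$ units* if it takes $O(Kn^{\omega-1+c\alpha})$ operations, where $c$ is an absolute constant. Powers of $\lambda$ and an absolutely bounded power of $B$ are thus absorbed. Recursive calls of Algorithm FDM are called *subproblems* and are counted separately.

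We use the following theorem of Guruswami, Umans and Vadhan [16]. For fixed $\alpha>0$ and $2t\le n$, there is an explicit bipartite graph with left side $N$, left degree $D=O((\log n\,\log 2t/\varepsilon)^{1+1/\alpha})$ and at most $D^2(2t)^{1+\alpha}$ right vertices, whose neighbourhoods satisfy
$$|\Gamma(X)|\ge(1-\varepsilon)D|X|\qquad\text{for } |X|\le2t. \tag{4}$$
For our $\varepsilon$ it can be constructed in time $n\lambda^{O(1)}$. Let $\Phi_t$ be the matrix whose $i$-th column is the indicator of $\Gamma(i)$ divided by $D$.

For a power of two $K\le n/2$, a *$K$-sketch* of $(A,b)$ is a list of matrices
$$\Theta_t[A,I,b],\qquad t=1,2,4,\dots,K,\qquad\text{with }\ \|\Theta_t-\Phi_t\|=O(\varepsilon).$$
Here $\Phi_t$ is restricted to the current indices. Steps (a) and (b) form their sketches directly, with $\Theta_t=\Phi_t$. Every other sketch will arise from these by $O(1/\alpha)$ successive applications of Lemma 2(iii), so the constants in $O(\varepsilon)$ stay bounded.

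**Lemma 2.** *Let a $K$-sketch be given, let $\Theta=\Theta_K$, and let $|X|\le K$. Each computation below costs $K$ units.*

(i) *From $\Theta v$ one can compute an estimate $\tilde v$, independent of $X$, with $\|(\tilde v-v)_X\|=O(\varepsilon)\|v\|$. Moreover*
$$\|v_X\|-O(\varepsilon)\|v\|\le\|\Theta v\|\le2\|v\|.$$

(ii) *One can compute $\Lambda[A,I,b]$, where $\Lambda$ has rows indexed by $X$, $\Lambda_{XX}=I$ and $\|\Lambda_{XX^c}\|=O(\varepsilon)$. One can also compute a dominant matrix $\hat A$ on $X$ whose map $\hat F$ satisfies, for all $y,z$ supported in $X$,*
$$\|(F(y)-F(z))_X-(\hat F(y)-\hat F(z))\|=O(\varepsilon)\|\hat F(y)-\hat F(z)\|. \tag{5}$$

(iii) *For a partition $X=S\cup Z$, one can compute a $K$-sketch of the reduced problem. If $C=[A_{NS},I_{NZ}]$, then $\Lambda C$ is invertible and*
$$\|v-C(\Lambda C)^{-1}\Lambda v\|\le2\|\Pi v\|\qquad\text{for all }v. \tag{6}$$

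*Proof.* Start from $X'=X$, and add an index to $X'$ as long as some index outside it has more than $2\varepsilon D$ neighbours in $\Gamma(X')$. After $|X|$ additions (4) would fail, so $|X'|\le2K$.

By (4), every nonempty subset of $X'$ has a member $i$ with at least $(1-2\varepsilon)D$ neighbours adjacent to no other member. Call this set of neighbours $\Gamma_i$, remove $i$, and continue until $X'$ is exhausted. The sets $\Gamma_i$ are disjoint. Every index $j$, in $X'$ or not, has at most $2\varepsilon D$ neighbours in $\bigcup_{i\ne j}\Gamma_i$. Hence
$$\sum_{i\in X}\sum_{q\in\Gamma_i}|(\Theta v)_q-v_i/D|=O(\varepsilon)\|v\|. \tag{7}$$

(i) Let $\tilde v_i$ be a median of the numbers $D(\Theta v)_q$, $q\in\Gamma(i)$. At least $D/4$ members $q$ of $\Gamma_i$ satisfy $|D(\Theta v)_q-v_i|\ge|\tilde v_i-v_i|$, so (7) gives the first assertion. Let the rows of $\Psi$ be the indicators of the sets $\Gamma_i$, $i\in X$. Then $\|\Psi\|\le1$, and (7) gives $\|\Psi\Theta v-v_X\|=O(\varepsilon)\|v\|$. Together with $\|\Theta\|\le2$, this proves the second assertion.

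(ii) Take $\Lambda=((\Psi\Theta)_{XX})^{-1}\Psi\Theta$. Let $c'_j$ be the column sums of $A_{XX}$. Since $c_j'\ge\sum_{i\notin X}|a_{ij}|$, the $j$-th columns of $\Lambda A_{NX}$ and $A_{XX}$ differ in norm by $O(\varepsilon)c'_j$.

Form $\hat A$ by replacing the positive off-diagonal entries of $\Lambda A_{NX}$ by zero. This does not increase the difference, so $\hat A$ is dominant with column sums at least $c'_j/2$. The left side of (5) is $O(\varepsilon)\sum_jc'_j|y_j^+-z_j^+|$. Now apply Lemma 1(i) to $\hat A$.

(iii) Let $C_X$ consist of the rows of $C$ in $X$, and put $G=CC_X^{-1}$. The rows of $G$ in $X$ form the identity, and the other rows form $[A_{RS}A_{SS}^{-1},0]$. Thus $\|G\|\le2$ and $\|\Lambda G-I\|=O(\varepsilon)$. The matrix
$$\Pi'=I-G(\Lambda G)^{-1}\Lambda=I-C(\Lambda C)^{-1}\Lambda$$
annihilates the range of $C$, which contains $v-\Pi v$. Therefore
$$\Pi'v=\Pi'\Pi v,\qquad \|\Pi'v-\Pi v\|=O(\varepsilon)\|\Pi v\|.$$
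This proves (6). It also shows that the columns of $\Theta_t\Pi'[A,I,b]$ belonging to $R$ and to $b$ form a sketch of the reduced problem. No condition number of $A$ enters.

The sets $\Gamma_i$ are found in $O(KnD)$ operations. The remaining work consists of medians, inversions of order at most $K$, and products of dimensions at most $Kn^{2\alpha}\times K\times(2n+1)$. Since $nK^{\omega-1}\le Kn^{\omega-1}$, the cost is $K$ units. ∎

Let $y$ be supported in $X$ and have residual $r$. To *correct $y$ on $X$* means to solve the subproblem $\hat F(y')=\hat F(y)+\Lambda r$. By (5) and (2), the residual $r'$ of $y'$ satisfies
$$\|r'-r^X\|=O(\varepsilon)\|r\|. \tag{8}$$

**Lemma 3.** *Starting from a $K$-sketch, suppose that at most $K$ indices are eliminated in successive groups. Between the groups, sketches of the current problem of orders $t_1,t_2,\dots\le K$ are requested. The groups and requests may be chosen adaptively. All requests can be answered at a total cost of $K+\sum t_i$ units.*

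*Proof.* For each $j$ with $K_j=K/B^j\ge1$, store a $K_j$-sketch, initially a part of the given one. A current $K_j$-sketch is produced in two steps. If more than $K_j$ indices have been eliminated since level $j$ was stored, produce a current $K_{j-1}$-sketch and store its relevant part at level $j$. This never happens for $j=0$. Then apply Lemma 2(iii) to a copy of the stored sketch.

The result has undergone at most $j+1$ applications of that lemma. A request $t$ is answered by the least $K_j\ge t$, and $K_j\le Bt$. A call from level $j$ to level $j-1$ costs $BK_j$ units, which are charged to the more than $K_j$ eliminations that caused it. ∎

In Lemmas 4–6, the computations keep their bounds on cost and size even when the hypotheses on norms fail. The number $k$ is a power of two.

**Lemma 4.** *Let a $K$-sketch, a vector $y$ and $\rho>0$ be given. Put $T=\operatorname{supp}y^+$ and $r=b-F(y)$. Suppose $|T|+3k\le K$, $\|r\|\le2\rho$ and $\|r_T\|\le\rho/\lambda$. At a cost of $K$ units one can find $U\supset T$, with $|U\setminus T|\le3k$, for which one of the following holds:*

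(A) *the $k$ largest components of $(r^U)^+$ have sum at most $\rho/20$;*

(B) *whenever $\|b'-b\|\le\varepsilon\rho$, the solution of the problem restricted to $U$ with right-hand side $b'$ has more than $k$ positive components.*

*Proof.* Put $w=y^-$ and $z_i=w_i+|r_i|$. Using Lemma 2(i), compute $w_i+|\tilde r_i|$, and let $\tilde z_i$ be the nearest point to it in $[\rho/n^2,n\rho]$. Divide the indices into at most $4\lambda$ classes, within each of which $\tilde z_i$ varies by a factor of at most 2.

Start with $U=T$, and use Lemma 3 to keep $U$ eliminated in the sketches. Write
$$g=\Pi_Ub,\qquad v=g+w_{U^c}=\Pi_U(r-w_U).$$
For $t=1,2,4,\dots,k$ in turn, request a $t$-sketch and estimate $v$. Look for $t$ indices outside $U$ with
$$\tilde v_i-w_i\ge\gamma_t:=\rho/(100\lambda t).$$
At the first success, let $H$ be a largest subset of these $t$ indices lying in one class. Add this *batch* $H$ to $U$, and begin again with $t=1$. Stop if $|U\setminus T|>2k$ or if every $t$ fails. Since $|H|\ge t/(4\lambda)$, the cost is as claimed.

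We show by induction that $\|v\|\le7\rho$ throughout. This holds initially. Suppose it held whenever a batch was chosen so far, and let $\|b'-b\|\le\varepsilon\rho$. If $i\in H$ had $(\Pi_Ub')_i\le0$ when it was chosen, then $\tilde v_i-w_i$ exceeded this number by at least $\gamma_t$. These excesses have sum $O(\varepsilon)\rho$. Hence the number of such indices is
$$O(\varepsilon\lambda)t=O(\lambda^{-2})|H|. \tag{9}$$

Call a chosen index *good* if $g_i>0$ when it was chosen, and *bad* otherwise. Apply Lemma 1(iii) and (iv) to the problem with $T$ eliminated, whose right-hand side is $\Pi_Tr-w$. All good indices are positive in its solution. Therefore
$$\sum_{\rm good}w_i\le2\|\Pi_Tr\|\le4\rho,\qquad\sum_{\rm good}z_i\le6\rho .$$
A chosen index has $w_i<\tilde v_i\le8\rho$, so the upper bound $n\rho$ does not affect $\tilde z_i$. Thus the sums of $z_i$ and of $\tilde z_i$ over any set of chosen indices differ by $o(\rho)$. Each batch lies in one class, so (9) with $b'=b$ gives
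$$\sum_{\rm bad}\tilde z_i=O(\lambda^{-2})\sum_{\rm good}\tilde z_i,\qquad\text{and hence}\qquad\sum_{\rm bad}z_i=o(\rho). \tag{10}$$
Consequently $\|v\|\le\|r\|+\|w_U\|\le7\rho$, which completes the induction.

If we stop with $|U\setminus T|>2k$, then (B) follows from (9) and Lemma 1(iii), applied to $A_{UU}$.

Otherwise every $t$ has failed. Let $g_{(1)}\ge g_{(2)}\ge\cdots$ be the components of $g^+$, followed by zeros. If $g_{(2t)}>0$, then at least $t$ of the first $2t$ components have estimates below $\gamma_t$. So $tg_{(2t)}\le\rho/(100\lambda)+O(\varepsilon)\rho$, and the same bound holds for $g_{(1)}$. Summation gives
$$\sum_{i\le k}g_{(i)}\le g_{(1)}+\sum_t2tg_{(2t)}\le0.03\rho+o(\rho). \tag{11}$$

It remains to compare $g$ with $r^U$. Let $f_i=|r_i|$ on $T$, let $f_i=z_i$ on bad indices, and let $f_i=0$ elsewhere. By (10), $\|f\|=o(\rho)$. At each stage of the construction put $p=A_{UU}^{-1}(b+f)_U$.

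We claim that $p\ge y^+$ at every stage. For $U=T$ this holds because $A_{TT}y_T=b_T-r_T$. At an index $i$ of the next batch, $(b+f-Ap)_i$ is at least $g_i>0$ if $i$ is good. If $i$ is bad, it is at least
$$(b+f-Ay^+)_i=r_i-w_i+z_i\ge0.$$
Adding the batch therefore does not decrease $p$, which proves the claim.

The final $p$ is nonnegative. Its residual is $-f$ on $U$ and $g+\Pi_Uf$ outside $U$. By (2), $\|r^U-g\|\le2\|f\|=o(\rho)$, and (11) gives (A). ∎

**Lemma 5.** *Suppose a $K$-sketch, $y$ and $\rho>0$ are given, with*
$$\|b-F(y)\|\le\rho,\qquad d_k\le\varepsilon\rho,\qquad|\operatorname{supp}y|+4k\le K.$$
*With $K$ units and three subproblems of order at most $|\operatorname{supp}y|+4k$, one can find $y'$ such that*
$$\|b-F(y')\|\le\rho/2,\qquad |\operatorname{supp}y'|\le|\operatorname{supp}y|+4k.$$

*Proof.* Let $x^0$ attain $d_k$, and let $Y$ be its support. Correct $y$ on $X=\operatorname{supp}y$. By (8), the result satisfies the hypotheses of Lemma 4, which yields a set $U$. Alternative (B) is impossible, as the choice $b'=F(x^0)$ shows.

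By Lemma 1(iii), $\Pi_{P(U)}F(x^0)\le0$ outside $Y$. So the part of $(r^U)^+$ outside $Y$ has norm at most $d_k$. With $X_1=X\cup U$, (A) and (3) give
$$M(X_1)\le M(U)\le\rho/20+d_k.$$
The vector $x^{X_1}-(r^{X_1})^-$ has residual $(r^{X_1})^+$. Comparing it with $x^0$ by Lemma 1(i), we obtain
$$\|r^{X_1}_{Y^c}\|\le2M(X_1)+d_k\le\rho/10+3d_k .$$

Correct $y$ on $X_1$ and estimate the resulting residual. Let $H$ consist of the $k$ indices with estimates of largest modulus, or of all indices if there are fewer. By (8) and Lemma 2(i),
$$\|r^{X_1}_H\|\ge\|r^{X_1}_Y\|-O(\varepsilon)\rho,\qquad\text{so}\qquad\|r^{X_1}_{H^c}\|\le\rho/10+O(\varepsilon)\rho.$$
Now (3) gives $\|r^{X_1\cup H}\|\le0.15\rho+O(\varepsilon)\rho$. Obtain $y'$ by correcting $y$ on $X_1\cup H$, and use (8). ∎

**Lemma 6.** *Let a $K$-sketch, $\delta>0$ and a vector $y$ with support $X$, $|X|\le K$, be given. With $K$ units and one subproblem of order $|X|$, one can find disjoint sets $S,Z\subset X$ such that:*

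(i) *$\|F(x')-F(y)\|\le\delta/4$ implies $x'_S>0$ and $x'_Z<0$;*

(ii) *some $z$ supported in $S\cup Z$ satisfies $\|F(z)-F(y)\|\le5n\delta$.*

*Proof.* Solve $\hat F(z')=\hat F(y)-\delta\mathbf 1$. Put $S=\{i:z'_i>0\}$ and $Z=\{i:y_i<-\delta\}$. By Lemma 1(iii), increasing a right-hand side can only enlarge the positive set of the solution. Hence $y_S>0$, and the two sets are disjoint.

Assertion (i) for $Z$ follows from Lemma 1(i). For $i\in S$, let $h$ solve $\hat F(h)=\hat F(y)-\delta e_i$, where $e_i$ is the unit vector. Then $h_i>0$, and (5) gives
$$(F(x')-F(h))_X=\delta e_i+f,\qquad\|f\|\le\delta/2.$$
Put $S'=\operatorname{supp}h^+\setminus\{i\}$. The number $(\Pi_{S'}F(h))_i$ is a positive multiple of $h_i$. As $(\Pi_{S'}v)_i$ depends only on $v_X$, we obtain $(\Pi_{S'}F(x'))_i>\delta/2$. Lemma 1(iii) now gives $x'_i>0$.

By (5) and Lemma 1(i), $\|F(z')-F(y)\|\le3n\delta$ and $\|(z')^--y^-\|\le n\delta$. Outside $S\cup Z$ the components of $z'$ are therefore nonpositive, with total modulus at most $2n\delta$. Setting them to zero gives (ii). ∎

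**Lemma 7.** *Let $k\le n/B$ be a power of $B$, and let $K$ be the least power of two with $K\ge k\lambda^2$. From a $K$-sketch one can compute a vector $y$ with $O(k\lambda)$ nonzero components and $\|b-F(y)\|\le nd_k$. This takes $k$ units, together with subproblems whose orders are $O(k\lambda)$ and have sum $O(Bk\lambda^2)$.*

*Proof.* We use induction on $k$. Put $k'=k/B$ if $k>1$. If $k=1$, put $k'=0$; the zero vector then serves as the answer for $k'$.

Start with $S=Z=\emptyset$ and $J=4\lambda$. Perform at most $B+1$ rounds of the following steps.

1. Apply Lemma 2(iii) to the input sketch, obtaining a sketch $\bar\Theta$ of the reduced problem $(\bar A,\bar b)$. Solve this problem with parameter $k'$, and call the result $y^0$.
2. Put $\tau=\|\bar\Theta_K(\bar b-\bar F(y^0))\|$ and $\rho_j=6\tau/2^j$. For $j<J$, obtain $y^{j+1}$ from $y^j$ and $\rho_j$ by Lemma 5.
3. Extend each $y^j$ to $S\cup Z$ by the values $(\Lambda C)^{-1}\Lambda(b-F(y^j))$. Record the results as candidates.
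4. Apply Lemma 6 to $y^J$ in the reduced problem, with $\delta=12\rho_J$. Add the resulting sets to $S$ and $Z$, and stop if $|S\cup Z|>k$.

If $\tau=0$, record only the extension of $y^0$ and stop. Return a candidate $y$ minimizing $\|\Theta_K(b-F(y))\|$.

All supports have size $O(k\lambda)$, so the size conditions of the lemmas hold. Each round has $O(\lambda)$ subproblems of its own. At depth $j$ of the induction there are at most $(B+1)^j=O(B^j)$ calls, each with parameter $k/B^j$. This gives the cost bounds.

Let $\nu=d_k$ be attained at $x^0$. Suppose $y$ has $O(k\lambda)$ nonzero components, and put $a=\|b-F(y)\|$ and $\sigma=\|\Theta_K(b-F(y))\|$. Lemmas 1(i) and 2(i) give $\|F(y)-F(x^0)\|\le3\|\Theta_K(F(y)-F(x^0))\|$. Therefore
$$\sigma\le2a,\qquad a\le3\sigma+7\nu. \tag{12}$$

Call a round *sound* if, at its start, every $x'$ with $\|b-F(x')\|\le2\nu/\varepsilon$ satisfies $x'_S>0$ and $x'_Z<0$. The first round is sound. In a sound round we have $\|\bar b-\bar F(x^0_R)\|\le\nu$, so (12) also holds in the reduced problem. Call a round *successful* if some $y^j$ has reduced residual of norm at most $\nu/\varepsilon$.

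Consider a sound round that is not successful, and put $a=\|\bar b-\bar F(y^0)\|>\nu/\varepsilon$. By (12), $a\le\rho_0\le12a$. Lemma 5 then gives, successively,
$$\nu/\varepsilon<\|\bar b-\bar F(y^j)\|\le\rho_j,\qquad j=0,\dots,J.$$
Every $x'$ in the definition of soundness thus satisfies
$$\|\bar F(x'_R)-\bar F(y^J)\|\le2\nu/\varepsilon+\rho_J\le\delta/4.$$
By Lemma 6(i), the next round is sound. In particular, $S\cup Z\subset\operatorname{supp}x^0$.

By Lemma 6(ii), some vector supported on the newly added indices has reduced residual of norm at most $61n\rho_J<a/n$. By the induction hypothesis, $a/n$ is at most the value of $d_{k'}$ for the reduced problem. So more than $k'$ indices were added. Since $B(k'+1)\ge k$, this cannot happen $B+1$ times. Hence some sound round is successful.

Let $y$ be the extension of the successful vector $y^j$, and put $b'=Cy_{S\cup Z}+F(y^j)$. By (6), $\|b-b'\|\le2\nu/\varepsilon$. By soundness, the solution $x'$ of $F(x')=b'$ is positive on $S$ and negative on $Z$. Applying $\Pi$ gives $\bar F(x'_R)=\bar F(y^j)$, so $x'_R=y^j$. The columns of $C$ are independent, and therefore $x'=y$.

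Thus one candidate has residual of norm at most $2\nu/\varepsilon$. By (12), the returned candidate has residual of norm at most $12\nu/\varepsilon+7\nu\le n\nu$. ∎

The last two lemmas are needed only for Theorem 2. The notation $\tilde O$ suppresses powers of $\log n$.

**Lemma 8.** *For $1\le t\le n$ there is an explicit zero-one matrix $\Omega$, with $\tilde O(t^2)$ rows and $\tilde O(t)$ ones per column, that has the following property. From $\Omega v$ one can compute, in $\tilde O(t^3)$ operations, a list of indices with estimates of the corresponding components of $v$. If $|Y|\le t$ and $\tau=\|v_{Y^c}\|$, then each estimate has error at most $\tau/t$, and the list contains every $i$ with $|v_i|>\tau/t$.*

*Proof.* Take the first $5t\lambda$ primes. For each residue class modulo each prime, record the sum of the components of $v$ in that class. For each binary digit of the index, record also the two partial sums according to the value of that digit.

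Two distinct indices are congruent modulo at most $\lambda$ primes. For a given $i$, at most $t\lambda$ primes therefore put another member of $Y$ in the class of $i$. At most $t\lambda$ primes put other components from $Y^c$ of total modulus above $\tau/t$ there. So, for a majority of the primes, the other components in the class of $i$ have total modulus at most $\tau/t$.

The median of the sums of the classes containing $i$ is thus the required estimate. If $|v_i|>\tau/t$, then in such a class each digit of $i$ is identified by the partial sum of larger modulus. We list the index decoded in this way from each class. ∎

**Lemma 9.** *Assume the hypotheses of Theorem 2, and let $1\le k\le\sqrt n$. Under any adaptive sequence of eliminations and deletions, the current right-hand side $b$ can be represented so that:*

(i) *$\Omega b$ and any one component of $b$ can be obtained in $\tilde O(k\sqrt n+kt^2)$ operations;*

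(ii) *the whole of $b$ can be obtained in $\tilde O(n)$ operations.*

*Maintaining the representation costs $\tilde O(n^{3/2}k+n^{5/2}k^{\omega-4}+n^2t^2/k)$ operations in total.*

*Proof.* We first build a balanced dissection, as in [17]. An $s$-vertex planar graph can be split in linear time into two parts of size at most $2s/3$ by removing $O(\sqrt s)$ vertices [18]. Given a vertex set $V$, apply this recursively and list $V$ in the order: separator, first part, second part. As degrees are bounded, every cyclic interval of the list is joined to the rest of $V$ by $O(\sqrt{|V|})$ edges.

Slide a cyclic interval of length $\lfloor|V|/2\rfloor$ along the list. In some position it carries half of the edges leaving $V$, up to $O(1)$. Split $V$ there and recurse. Since $1/2<1/\sqrt2$, this gives a balanced binary tree in which every node $V$ has $O(\sqrt{|V|})$ outgoing edges.

Let $\partial V$ be the set of vertices of $V$ with a neighbour outside $V$. Let $E_V$ be the set of vertices for which $V$ is the smallest node containing the vertex and all its neighbours. Both sets have size $O(\sqrt{|V|})$.

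Initially, and after every $k$ removed indices, we rebuild the representation. Let $S$ be the set eliminated so far, and $(\bar A,\bar b)$ the reduced problem. Factor $A_{SS}=L_1L_2^T$ by block elimination of the sets $E_V\cap S$, children first, keeping the inverses of the diagonal blocks. The block columns of the factors that belong to $V$ are supported in $E_V\cup\partial V$. The cost is $O(n^{\omega/2})$, and each later solve costs $\tilde O(n)$. Compute $\bar b$, $\Omega\bar b$ and $\Omega\bar A$ with $\tilde O(t^2)$ solves.

The columns of $L_1^{-1}$ indexed by $E_V$ are supported in the union of the sets $E_W$ with $W\supset V$, which has size $O(\sqrt n)$. By $L_1^{-1}L_1=I$, they are obtained from the columns indexed by $\partial V$ in $O(\sqrt n\,|V|^{(\omega-1)/2})$ operations. Compute them from the root down, for all nodes with $|V|\ge k^2$. This costs $\tilde O(n^{3/2}k^{\omega-3})$, which also covers the factorization.

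Any other column of $L_1^{-1}$ can now be obtained in $O(k\sqrt n)$ operations. Indeed, forward substitution through the smaller nodes costs $O(k^2)$, and it leaves a combination of $O(k)$ stored columns. Treat $L_2$ in the same way. We have
$$\bar a_{ij}=a_{ij}-(L_2^{-1}A_{iS}^T)^T(L_1^{-1}A_{Sj}),$$
and $A$ has $O(1)$ nonzero entries in each row and column. So the two vectors attached to an index cost $O(k\sqrt n)$ operations, after which an entry of $\bar A$ costs $O(\sqrt n)$.

Let $S'$ and $Z'$ be the sets eliminated and deleted since the last rebuilding. Keep the vectors attached to their indices, the principal submatrix of $\bar A$ on $S'\cup Z'$, and $\bar A_{S'S'}^{-1}$. Bordering updates these in $O(k\sqrt n)$ operations per index. The current right-hand side is $\bar b-\bar A_{RS'}\bar A_{S'S'}^{-1}\bar b_{S'}$ with its components in $Z'$ removed, where $R$ is the index set of $\bar A$. The stored data give (i), and one solve gives (ii). Summing over $O(n/k)$ rebuildings completes the proof. ∎

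**Proof of Theorem 1.** By Lemma 1(ii)–(iv), Algorithm FDM eliminates only indices in $P$ and deletes only indices outside $P$. When $b\le0$, the reduced problem has no positive components in its solution. The eliminated set is then $P$, and the output is correct.

We claim that every sweep either stops the algorithm or removes more than $k$ indices. Suppose a sweep does neither, and let $d_k$ refer to the problem at its start. After (a), $\|b^+\|\le nd_k$ by (2).

In (b), alternative (B) of Lemma 4 cannot occur, since it would give $|P(U)|>k$. Nor can $(r^U)^+$ have more than $k$ nonzero components, since these are eliminated next. So (A) gives $M(U)\le\rho/20$. Eliminations do not increase $\|b^+\|$. After (c), the remaining right-hand side therefore has norm at most
$$n\cdot nd_k/20^\lambda\le d_k/2. \tag{13}$$

Let $S$ and $Z$ be the sets removed in this sweep. Each eliminated block had a nonnegative solution at the time of its elimination. Back substitution therefore gives $y_S:=A_{SS}^{-1}b_S\ge0$ for the problem at the start of the sweep. Put $y_Z=(\Pi_Sb)_Z<0$.

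Then $y$ has at most $k$ nonzero components, and its residual is the remaining right-hand side. By (13), $d_k\le d_k/2$, so $d_k=0$. But then the algorithm stops after (a), a contradiction.

There are thus at most $n/k+1=O(B^2)$ sweeps. Apart from subproblems, each uses $O(\lambda)$ reductions, $O(\lambda)$ directly formed sketches, and the computations of Lemmas 4 and 7. The total is $O(n^\theta)$ operations, where $\theta=\omega+c'\alpha$ and $c'$ is an absolute constant.

The subproblems have dominant matrices. Their orders $n_j$ satisfy $n_j=O(n\lambda/B)$ and $\sum n_j=O(nB\lambda^2)$. Since $\theta>2$,
$$\sum_jn_j^\theta=O(n^\theta\lambda^{\theta+1}B^{2-\theta})\le n^\theta/2$$
for large $n$. Induction on $n$ gives $O(n^\theta)$ operations in all. Choosing $\alpha$ small proves the theorem. ∎

**Proof of Theorem 2.** The initial row scaling costs one nested dissection solve. Put $k=\lfloor n^{1/(5-\omega)}\rfloor$ and $t=\lceil\sqrt n/k\rceil$, and use Lemma 9.

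A *search with offset $w\ge0$* repeats the following step. Apply Lemma 8 to $v=b+w$, restricted to the current indices. Among the listed current indices, choose one that maximizes the estimate of $v_i-w_i$, and compute $b_i$ exactly. If $b_i>0$, eliminate $i$. Otherwise, or if no current index is listed, the search ends.

When a search ends, Lemma 8 gives
$$\max_ib_i\le2\|v_{Y^c}\|/t\qquad\text{for every }|Y|\le t. \tag{14}$$
Indeed, a larger component would be listed, and the chosen component would then be positive.

After each search, compute the whole of $b$. If $b\le0$, stop. If at least $t/8$ components are positive, eliminate them and begin a new sweep. Otherwise (14) gives
$$\|b^+\|\le\|v_{Y^c}\|/4. \tag{15}$$

A sweep now consists of three parts:

1. one search with offset $0$;
2. $\lambda$ searches, each with offset equal to $b^-$ at its start;
3. the deletion of all $i$ with $b_i<-\|b^+\|$.

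The output is formed as in Algorithm FDM, and it is correct for the same reason.

Consider a sweep that reaches its deletion step. Let $x$ be the solution of the problem at its start. Let $Y$ index the $t$ largest components of $x^-$, and let $\delta$ be the least of them. If fewer than $t$ indices remain, let $Y$ contain them all and put $\delta=0$.

Lemma 1(iv) gives $\|b_{Y^c}\|\le2\|b^+\|+n\delta$ at all times. After the first search, (15) therefore gives $\|b^+\|\le n\delta/2$. In particular $\delta>0$, since the algorithm has not stopped.

In each later search, $v$ starts as $b^+$ and stays nonnegative. Eliminating $i$ replaces $v_i$ by $b_i\in(0,v_i]$ and then applies $\Pi_{\{i\}}$, so $\|v\|$ does not increase. By (15), the search divides $\|b^+\|$ by at least 4. At the end of the sweep $\|b^+\|<\delta/2$, and Lemma 1(iv) shows that all $t$ indices of $Y$ are deleted.

Every sweep but the last thus removes at least $t/8$ indices. There are $\tilde O(n/t)$ searches and full evaluations of $b$, and $\tilde O(n)$ search steps. For a new offset $w=b^-$, the vector $\Omega w=\Omega b^+-\Omega b$ is cheaply available, because $b^+$ has fewer than $t/8$ nonzero components. It is updated in $\tilde O(t)$ operations per removed index. The total cost is
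$$\tilde O\left(n^{3/2}k+n^{5/2}k^{\omega-4}+n^2t^2/k+n^2/t+nkt^2+nt^3\right).$$
Since $\omega\ge7/3$, the number $k$ is of order at least $n^{3/8}$, and every term is $O(n^{3/2}k)$. For $\omega=2.372$ the exponent is less than $1.881$. ∎

**Remark 1.** For $b\ge0$ the solution of (1) is $A^{-1}b$. The exponent in Theorem 1 therefore cannot be lowered without also lowering it for these linear systems. Our bounds count exact operations; we make no claim about bit complexity, rounding errors or practical speed.

**Remark 2.** Planarity enters Theorem 2 only through the tree constructed in Lemma 9. The same bound therefore holds for an M-matrix arising from any fixed stencil on a square grid.

**Remark 3.** It is asked in [1, Remark 2] whether the method there may start from an arbitrary subset of $P$. It may. By Lemma 1(iii), all indices added belong to $P$. When no more can be added, the reduced right-hand side is nonpositive, so Lemma 1(ii) shows that the current set is $P$.
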